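# Iterative clustered segmentation has superpolynomial smoothed complexity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In clustered segmentation the dimensions of a sequence are divided into $c$ clusters, and each cluster receives its own $k$-segmentation. The IterClustSegm algorithm of Gionis, Mannila and Terzi attacks this problem by running $k$-means with segmentations in place of centers. For $k$-means itself, a small Gaussian perturbation of the input makes the expected number of iterations polynomial, whatever the starting point.

We show that this fails for IterClustSegm with squared error, when it is run in exact arithmetic until the error stops decreasing. We construct sequences of length $n$, with values in $[-1,1]$ and with $k$ and $c$ growing with $n$, and perturb every value by Gaussian noise of standard deviation $n^{-2}$. From a uniformly random initial clustering, the algorithm then needs $n^{\Omega(\log n)}$ iterations with high probability. If the initial clustering may depend on the noise, the bound becomes $2^{n^{\Omega(1)}}$, already for two clusters. In the first construction the data make the algorithm measure the noise in its own input and then cancel it.

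## 1. INTRODUCTION

Many data-mining methods improve a solution step by step until no further gain is possible. They usually stop quickly, even when their worst case is exponential. The standard explanation is smoothed analysis [14]: slow inputs rely on delicate numerical coincidences, and a little noise destroys them. Three examples show what is known.

**Example 1.** The $k$-means method can take exponentially many iterations [16]. Arthur, Manthey and Röglin [2] proved that after a Gaussian perturbation the expected number is polynomial. Their bound covers any number of clusters, any dimension and any initialization.

**Example 2.** Local search for maximum cut, moving one vertex at a time, has quasi-polynomial smoothed complexity [6]. On complete graphs it has polynomial smoothed complexity [1]. If three vertices may move together, superpolynomially long improving sequences survive the noise [12]. That result concerns the longest sequence, so the moves may be selected after the noise is known.

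**Example 3.** Gionis, Mannila and Terzi [7] introduced clustered segmentation for sensor and genomic data, where different groups of signals change at different positions. Their algorithm IterClustSegm alternates between segmenting the clusters and reassigning the signals. They express its running time in terms of the number of iterations, which they leave unbounded.

One would expect the third example to behave like the first. The algorithm minimizes a sum of squares, both of its steps are exact optimizations, and it starts from a random clustering. Once the noise has been added, an adversary has no choice left to make. We show that the algorithm can nevertheless be slow. Our contributions are the following.

- We prove a smoothed lower bound of $n^{\Omega(\log n)}$ iterations from the algorithm's own random start, with $k$ and $c$ growing with $n$.
- For two clusters, growing $k$ and the worst start, we prove a smoothed lower bound of $2^{n^{\Omega(1)}}$. This is the measure under which $k$-means is polynomial.
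- We introduce *self-calibrating instances*. The first polynomially many iterations execute a program that is insensitive to the noise. The program measures the noise, and assembles from it the numerical coincidences that a slow run needs.

Section 2 states the results. Section 3 describes the two algorithms that the instance executes, and Section 4 builds the data. Section 5 concludes, and the Appendix puts the parts together.

## 2. DESCRIPTION OF THE PROBLEM

Let $S=\{s_1,\dots,s_d\}$ consist of $d$ real sequences of length $n$, called *dimensions*. A $k$-segmentation $\sigma$ is given by boundaries $0=b_0<b_1<\dots<b_k=n$. The projection $\Pi_\sigma$ replaces every value by the mean of its segment, and the error is $f(s|\sigma)=\|s-\Pi_\sigma s\|^2$.

**Problem 1** ([7]). *Given $S$, $k$ and $c$, find $k$-segmentations $\sigma_1,\dots,\sigma_c$ that minimize $\sum_i\min_j f(s_i|\sigma_j)$.*

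IterClustSegm maintains a partition of the dimensions into $c$ clusters. An *iteration* has two steps:

1. Compute an optimal $k$-segmentation for every cluster.
2. Move every dimension to the cluster whose segmentation gives it the least error. A dimension moves only if it gains strictly.

The algorithm stops when the error no longer decreases, and arithmetic is exact. A *random start* places the dimensions in clusters independently and uniformly. Empty clusters are discarded, but they do not arise in the runs that we construct.

A *$\rho$-perturbation* of $S\in[-1,1]^{d\times n}$ adds an independent $\mathcal N(0,\rho^2)$ variable to each of the $dn$ values.

### 2.1 Connections to related work

The closest lower bounds are those of Michel and Scott [12], described in Example 2, and of Christ and Yannakakis [5] for policy iteration. The latter concern Markov decision processes, where products of transition probabilities supply exponentially small quantities. Our objective is quadratic in the data and every value is perturbed. For objectives of this kind we know of no earlier superpolynomial bound in which both the start and the rule for choosing moves are fixed independently of the noise.

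An alternating method similar to IterClustSegm is used in [9]. A smoothed analysis of another method that alternates with dynamic programming is given in [4].

Several ingredients are borrowed:

- Lemma 1(a) is a version of the differencing method of Karmarkar and Karp [10], which was extended to vectors in [15].
- Lemma 1(b) is a version of Lueker's theorem on random subset sums [11]; see also [3].
- Exponential transients in symmetric threshold networks go back to [8], and the simulation of circuits in such networks with small weights appears in [13].
- Self-calibration and dithering are standard ideas in the design of analog-to-digital converters.

We prove the forms that we need.

### 2.2 Complexity of the iteration

**Theorem 1.** *There is $\kappa>0$ such that for infinitely many $n$ there are $d,k,c\le n$ and $S\in[-1,1]^{d\times n}$ with the following property. On an $n^{-2}$-perturbation of $S$, IterClustSegm with a random start performs at least $n^{\kappa\log n}$ iterations with probability $1-o(1)$.*

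**Theorem 2.** *There is $\kappa>0$ such that for infinitely many $n$ there are $d,k\le n$ and $S\in[-1,1]^{d\times n}$ with the following property. With probability $1-o(1)$, an $n^{-2}$-perturbation of $S$ has an initial partition into two clusters from which IterClustSegm performs at least $2^{n^\kappa}$ iterations.*

In both theorems the number of segments has to grow.

**Proposition 3.** *On a $\rho$-perturbation with $\rho\le1$, with probability $1-O(1/n)$, IterClustSegm stops within $n^{O(k)}(d/\rho)^{O(1)}$ iterations for every $c$ and every start.*

The three statements are proved in the Appendix.

## 3. ALGORITHMS

The algorithms of this section will be executed inside IterClustSegm. The first combines known noise values into a prescribed vector. The second learns noise values from comparisons. Both use polynomially many digits, and we omit the resulting exponentially small rounding errors. The letter $\kappa$ denotes positive constants.

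### 3.1 Reaching a target with a subset

**Lemma 1.** *Let $\xi_1,\dots,\xi_M\in\mathbb R^D$ be i.i.d. centered Gaussian vectors, with independent coordinates whose standard deviations lie in $[1/2,2]$. A target is a vector $t$ with $\|t\|_2\le M^{3/4}$.*

*(a) For fixed $D$ there is a randomized polynomial-time algorithm such that, for each $\delta\in[2^{-M},M^{-5}]$, the following holds with probability $1-O(M^{-\kappa})$. Given any estimates of the $\xi_l$ with entrywise error at most $\delta$, and any target $t$, it finds $u\in\{0,1\}^M$ with*
$$\Big\|\sum_l u_l\xi_l-t\Big\|_\infty\le\delta M^4+e^{-\kappa\log^2M}.$$

*(b) If $D\le J=\lfloor M^{1/100}\rfloor$, then with probability $1-O(M^{-1/25})$ every target is within $2^{1-J}$ of a subset sum in every coordinate.*

**Proof.** Split the vectors into thirds. In the first third keep those of norm at most $4\sqrt D$. For a unit vector $\theta$, the sum of $\max(0,\langle\theta,\xi_l\rangle)$ over the kept vectors has mean $\Omega(M)$. By Hoeffding's inequality and a net of directions, it is $\Omega(M)$ for all $\theta$, except with superpolynomially small probability.

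Combinations of the kept vectors with coefficients in $[0,1]$ therefore cover a ball of radius $\Omega(M)$. Linear programming finds such a combination with at most $D$ fractional coefficients. Rounding it reaches any vector of norm $o(M)$ within distance $4D^{3/2}$. We call this the *coarse step*.

A *move* is a vector $x\in\{-1,0,1\}^M$ supported on the last third, and its value is $\sum x_l\xi_l$. Given moves with disjoint supports, start from the $u$ that indicates their negative entries. Any subset of the moves can then be added to $u$ without leaving $\{0,1\}^M$.

(a) Suppose first that the $\xi_l$ are known exactly. Put $\gamma_0=M^{-1/(D+1)}$ and $Q=\lfloor\gamma_0^{-1/(4D)}\rfloor$. The last third has $\Theta(1/\gamma_0)$ vectors in $[-\gamma_0,\gamma_0]^D$. Their density there is constant up to a factor $1+O(\gamma_0^2)$. At a cost of $O(\gamma_0)$ in total variation we may treat them as uniform.

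At level $j$ we have $N_j$ disjoint moves whose values are independent and uniform in $[-\gamma_j,\gamma_j]^D$. Reserve half of them. Cut the cube into $Q^D$ equal cells, and let $\gamma_{j+1}$ be one third of the side of a cell. Pair the unreserved moves within cells, in the order of their indices.

For a pair with values $v,v'$, keep the difference if $v'$ lies in the middle third of the cell in every coordinate and $\|v-v'\|_\infty\le\gamma_{j+1}$. This happens with probability $(2/9)^D$. The kept differences are independent and uniform in $[-\gamma_{j+1},\gamma_{j+1}]^D$.

While $N_j\ge\gamma_0^{-1/2}$, two facts hold except with superpolynomially small probability. First, $N_{j+1}=\Omega(N_j)$. Second, the reserved values form a $\gamma_{j+1}$-net of the level-$j$ cube. We thus obtain $\Omega(\log M)$ levels, each shrinking the cube by a factor $M^{\Omega(1)}$.

To reach $t$, start from the negative entries of the reserved moves and apply the coarse step. One vector of the second third brings the residual into $[-\gamma_0,\gamma_0]^D$, since that third contains a $\gamma_0$-net of any fixed ball. One reserved move per level then reduces the residual to $e^{-\kappa\log^2M}$.

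Now suppose that only estimates are given. Locate each estimated entry in a grid of width $\delta M^2$. With probability $1-O(1/M)$ no true entry is within $\delta$ of a grid point, and then the cells do not depend on the estimates. Replace each entry by a uniform point of its cell. The new vectors are within $O(\delta M^3)$ of the Gaussian law in total variation, so the exact algorithm applies to them. Their subset sums differ from the true ones by at most $\delta M^3$ per coordinate.

(b) Put $p=\lceil M^{1/4}\rceil$. By random choice, there are $\lfloor e^{\sqrt p/5}\rfloor$ words in $\{\pm1\}^p$ whose pairwise inner products are at most $p^{3/4}$ in absolute value. Regard them as moves on a block of $p$ vectors.

Fix $v$ with $\|v\|_2\le4D^{3/2}$, and count the words whose value is within $4^{-J}$ of $v$ in every coordinate. The mean count is at least $\exp(\sqrt p/5-O(J^2))$. For two distinct words, the joint Gaussian density on this region is at most $1+O(p^{-1/4})$ times the product of the densities. By Chebyshev's inequality, the count is zero with probability $O(M^{-1/16})$.

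Use a separate block for each $v=\pm2^je_a$, where $e_a$ is a coordinate vector and $2^{-J}\le2^j\le4D^{3/2}$. There are $O(J^2)$ blocks, so all succeed with probability $1-O(M^{-1/25})$. The initial sum has norm $o(M)$. Apply the coarse step and expand the residual in binary. □

### 3.2 Measuring by comparisons

Let $m$ be a power of two and $R=m^{24}$. An *instrument* is a vector $\zeta$ whose entries are nominal values plus independent standard Gaussian noise. It consists of three *units* and $m^{32}$ *dither* entries of nominal value $0$. Each unit has two parts:

- a *ruler*, with four entries of each nominal value $\pm1,\pm2,\pm4,\dots,\pm R$;
- a *pool*, with $m$ entries of nominal value $0$.

A *comparison* for an unknown number $a$ chooses a zero-one vector $u$ and learns whether $a+\langle\zeta,u\rangle>0$. Fix an entry $\zeta^*$ of nominal value $R$ in the first ruler, and call $\lambda=R/\zeta^*$ the *scale* of the instrument.

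**Lemma 2.** *There is a randomized polynomial-time procedure that uses comparisons for one unknown number $a$, with $|a|\le R$, and achieves the following with probability $1-O(m^{-\kappa})$. The scale is $1+o(1)$, and for every unknown $a'$ with $|a'|\le R$, polynomially many comparisons determine $\lambda a'$ within $e^{-\kappa\log^2m}$. The numbers $a$ and $a'$ may depend on $\zeta$.*

**Proof.** Multiply all quantities by $\lambda$, which changes no comparison. Now $\zeta^*=R$ exactly. We may assume that all ruler and pool entries are within $O(\log m)$ of their nominal values. Note that $\lambda$ is independent of the pools and the dither.

A *converter of accuracy $\Delta$* maps each $s\in[-4R,4R]$ to a subset of one unit whose sum $h(s)$ satisfies $|h(s)-s|\le\Delta$. With such a converter, binary search determines any unknown number of size at most $3.5R$ within $2\Delta$. The nominal ruler values give each unit a converter of accuracy $m$. We show how to improve all three converters from $\Delta$ to $\Delta/m$.

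*The dither is smooth.* Let $X$ be the sum of a uniformly random subset of the $N=m^{32}$ dither entries. For fixed $\zeta$, let $\Phi$ be its distribution function. Let $\Psi$ be the distribution function of $X+\tau Z$, where $Z$ is standard Gaussian and $\tau=e^{-m}$.

The characteristic function of $X$ has modulus $\prod_l|\cos(t\zeta_l/2)|$. Its expectation over the dither entries is at most $\exp(-\Omega(N\min(t^2,1)))$. Fourier inversion gives $\mathbb E\sup|\Psi'|=O(N^{-1/2})$ and $\mathbb E\sup|\Psi''|=O(1/N)$. With probability $1-O(1/m)$ we therefore have
$$\sup|\Psi'|\le1,\qquad \sup|\Psi''|\le m^{-31},\qquad \sup|\Phi-\Psi|\le e^{-m/2}.$$
The last bound follows from the first and the Gaussian tail of $Z$. By Hoeffding's inequality we may also assume $\Pr(|X|>R)\le e^{-m}$.

*Small combinations can be measured better than $\Delta$.* Let $v=O(\log m)$ be a signed sum of at most three entries, taken from at most two units. Use the converter $h$ of a remaining unit, and define
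$$\chi(y)=\text{length of }\{s\in[-4R,4R]:\ y+h(s)\le0\}.$$
For $|y|\le3.5R$ we have $|\chi(y)-(4R-y)|\le\Delta$. Comparisons for $y$ estimate $\chi(y)$ within $\Delta m^{-7}$. Indeed, binary search confines the uncertain signs to an interval of length $O(\Delta)$, which we sample polynomially many times.

Let $a_+$ be $a$ plus the entries that occur in $v$ with a plus sign. Define $a_-$ likewise for the minus sign, so that $v=a_+-a_-$. In our uses $|a_\pm|\le(2+o(1))R$. When $|X|\le R$, the variable
$$Y=\chi(a_-+X)-\chi(a_++X)$$
lies within $2\Delta$ of $v$. Polynomially many samples therefore estimate $\mathbb EY$ within $O(\Delta m^{-7})$, with exponentially small failure probability. Moreover,
$$\mathbb EY=\int_{-4R}^{4R}\big[\Phi(-a_--h(s))-\Phi(-a_--v-h(s))\big]\,ds .$$

With $s$ in place of $h(s)$, this integral equals $v$ up to an exponentially small error. Exchanging $\Phi$ for $\Psi$ also causes an exponentially small error. For $\Psi$, exchanging $h(s)$ for $s$ changes the integrand by at most $|v|\Delta\sup|\Psi''|$. Hence
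$$|\mathbb EY-v|\le 8R|v|\Delta m^{-31}+e^{-\Omega(m)},$$
and we learn $v$ within $\eta=O(\Delta m^{-7}\log m)$.

*Improving the converters.* Measure every pool entry in this way. Let $r_j,r_j'$ be two entries of nominal value $2^j$ in the first ruler, the largest $r_j$ being $\zeta^*$. Measure
$$A_j=r_j-r_j',\qquad B_j=r_{j+1}-r_j-r_j'.$$
Since $r_j=(r_{j+1}+A_j-B_j)/2$ and $\zeta^*$ is known, we obtain every $r_j$ within $2\eta$. Measure each remaining ruler entry against the corresponding $\pm r_j$.

All units are now known within $\delta=\Delta m^{-6}\le m^{-5}$. To convert $s$, choose $O(\log m)$ ruler entries by their nominal values, and correct the estimated residual with the pool, using Lemma 1(a). The new accuracy is $O(\delta m^4)+e^{-\kappa\log^2m}$. This is at most $\Delta/m$ as long as $\Delta\ge m^2e^{-\kappa\log^2m}$. After $O(\log m)$ rounds the lemma follows, with a smaller $\kappa$. □

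## 4. CONSTRUCTION OF THE DATA

We work with noise of variance $1$ and unperturbed values bounded by $n^2$. Dividing by $n^2$ gives the setting of the theorems. All sizes are polynomial in $m$, and we put $\beta=\log m$.

### 4.1 Segmentations as binary variables

Consider binary variables partitioned into *blocks*. A block has one *head* and $\ell\ge0$ *links*. Suppose that each of $d$ dimensions is assigned a linear *designed score* $g_i(x)$ on the assignments $x$. The number of variables, $d$, and the coefficients are polynomially bounded.

**Lemma 3.** *Let $k$ be twice the number of variables. There are sequences of polynomial length $n\ge\max(d,k,m)$, bounded by $n^2$, and a "legal" $k$-segmentation $\sigma_x$ for each $x$, with the following properties after perturbation. Write $f(s_i|\sigma_x)=C_i-C\hat g_i(x)$, for suitable $C_i$ and a common $C>0$, and call $\hat g_i$ the true score.*

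*(a) With probability $1-o(1)$, every dimension prefers every legal segmentation to every illegal one, and $|\hat g_i(x)-g_i(x)|\le4k\beta$ for all $i$ and $x$.*

*(b) Up to a constant, $\hat g_i$ is exactly a sum of functions of single blocks, and different blocks depend on disjoint noise values. For a fixed head, the function of a block is affine in its links.*

*(c) A head coefficient is the change in $\hat g_i$ when a head goes from $0$ to $1$ with its links fixed. A link coefficient is the change in a head coefficient when a link goes from $0$ to $1$. Take a family that contains, for each dimension and block, either at most one head coefficient or any set of link coefficients. Within total variation $1/m$, its members are independent Gaussians. A head coefficient has its designed value as mean and has variance $4(2\ell+1)$. A link coefficient has mean $0$ and variance $4$.*

**Proof.** Let $n=kL$, where $L$ is a sufficiently large polynomial chosen last. Write $b_j=jL+o_j$, $\eta_j=o_j-o_{j-1}$ and $E=\sum_j\eta_j^2$.

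A block with head $y$ and links $u_1,\dots,u_\ell$ occupies $2\ell+2$ consecutive segments. With $o=4y-2$, its boundaries have the offsets
$$0,\quad o,\quad o+2u_1-1,\quad o,\quad\dots,\quad o+2u_\ell-1,\quad o,\quad0.$$
This defines $\sigma_x$. All legal segmentations have the same value $E=E_0\le4k$. A position is *allowed* if it is an inner boundary of some legal segmentation.

Let $G\ge\beta$ bound the designed coefficients, and put $\alpha=1000k^2G$ and $H=k\alpha$. Fix a dimension $i$. Set $P^0(0)=0$, and set $P^0(t)=H$ at all other positions that are not allowed. At the allowed positions choose $|P^0|\le G$ so that $\sum_{j=1}^{k-1}P^0(b_j)=-g_i(x)$ for each $\sigma_x$. This is possible because every variable can be read from a single offset.

Let $W(t)$ be the sum of the first $t$ noise values, and put $P=P^0+W$ and $p(t)=P(t)-P(t-1)$. The perturbed dimension is the noisy ramp
$$s_i(t)=\alpha t+p(t).$$
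A unit ramp has error $(q^3-q)/12$ on a segment of length $q$. Expanding the square and summing by parts gives, for every segmentation,
$$\frac{f(s_i|\sigma)}{2\alpha L}=\text{const}+\sum_{j=1}^k\frac{\alpha\eta_j^2(3L+\eta_j)}{24L}+\sum_{j=1}^{k-1}P^0(b_j)+\sum_{j=1}^{k-1}\big(W(b_j)-W(jL)\big)+e,\tag{1}$$
where
$$e=\frac{1}{2L}\Big(\sum_{j=1}^{k-1}P(b_j)(\eta_j+\eta_{j+1})+P(n)\eta_k\Big)-\frac{\|\Pi_\sigma p\|^2}{2\alpha L}.$$

Let $\mathcal G$ be the event that, in every dimension and for every $q$, all sums of $q$ consecutive noise values have size at most $\beta\sqrt q$. It fails with superpolynomially small probability. On $\mathcal G$ we have $|P|\le H+\beta\sqrt n$ and $\|\Pi_\sigma p\|^2\le k(2H+\beta)^2$. Hence $|e|\le L^{-1/3}(E+1)$. Since $|o_j|\le E$, the third sum in (1) has size at most $k\beta E$.

Drop the constant in (1). A legal segmentation then has value at most $\alpha k/2+\alpha/10$. Every segmentation has value at least $\alpha E/13-\alpha/10$. An illegal one falls into one of three cases.

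- It uses a position that is not allowed. This adds $H$ to the lower bound.
- It uses two allowed positions near the same multiple of $L$. Then $E\ge(L-6)^2$.
- It uses one allowed position near each multiple, but the offsets in some block have mixed signs. Then $E\ge E_0+8$. The first sum grows by at least $\alpha-o(1)$, while the other terms change by less than $\alpha/2$.

This proves the first claim of (a), and (1) gives the second. Part (b) holds because $f$ is a sum over segments. Blocks are separated by fixed boundaries, and so are links once the head is fixed.

For (c), first keep only the second and third sums of (1). Switching a head shifts $2\ell+1$ boundaries by four positions, and a link coefficient is a signed sum of four noise values. The members of the family involve disjoint noise values. After centering and scaling they equal $\langle\omega,v_h\rangle$, where $\omega$ is the noise vector and the $v_h$ are orthonormal.

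The other terms add corrections $e_h(\omega)$. On the convex set $\mathcal G$, these corrections and their gradients have size at most $L^{-1/4}$. The true coefficients are thus $\langle T\omega,v_h\rangle$, where $T\omega=\omega+\sum_he_h(\omega)v_h$.

The size of the family does not depend on $L$. For large $L$, the map $T$ is therefore injective on $\mathcal G$. Its Jacobian determinant and the ratio of the Gaussian densities at $T\omega$ and $\omega$ are both $1+o(1/m)$ there. A change of variables proves (c). □

### 4.2 Clusters as threshold networks

A *network* has nodes and two kinds of *elements*.

- A *gate* is a binary variable owned by one node.
- A *token* is a dimension with two nodes, its 0-node and its 1-node. Its value tells in which of them it is.

A token $i$ may have a weight $w_{ig}$ with each gate $g$ of its two nodes. The *field* of an element is its bias plus the weighted sum of its neighbors' values, with the same weight used in both directions. In one iteration every gate becomes $1$ exactly if its field is positive, and then every token does the same.

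We realize each node as a cluster. Give it an *identity* variable and a dimension called its *leader*. Unless stated otherwise, variables are heads without links. Choose polynomially bounded $B\ll B'\ll B''$, each large enough to dominate all the smaller coefficients and the noise combined. The designed scores are as follows.

- Token $i$ has coefficient $w_{ig}$ on the gates of its 1-node and $-w_{ig}$ on those of its 0-node. It has $B$ on the identity of its 0-node, and $B$ plus its bias on the identity of its 1-node.
- A leader has $B''$ on its own identity and $-B''$ on every variable that does not belong to its node. On a gate $g$ of its node, it has the bias of $g$ plus $\sum_iw_{ig}$, summed over the tokens whose 0-node this is.

Suppose that the leaders lie in different clusters. Each leader stays where it is and fixes all variables of its cluster except the gates of its node. Each token chooses between its own two nodes. The designed score differences are exactly the fields.

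Let $\Lambda$ be a polynomial bound that strictly exceeds the total effect of the noise on any such decision. It depends on the size of the network but not on its weights. An element whose designed field has size at least $\Lambda$ behaves as designed.

We also need exact statements. They follow from Lemma 3(b) whenever the links are held at fixed values.

- Heads and tokens follow a network with *true* weights and biases. The true weight of a token and a head is, up to sign, the head coefficient.
- The true field of a token depends only on its own noise and on the variables of its two nodes.
- The true field of a head depends only on its links and on the dimensions present in its node.

### 4.3 A slow network

The *counter* has stages $1,\dots,r$. Stage $j$ has gates $y_1,\dots,y_4$ and tokens $z_1,\dots,z_4,q$. Superscripts $-$ and $+$ refer to stages $j-1$ and $j+1$. With $\varepsilon=10^{-4}$, the fields of stage $j$ are $100^{j-r}$ times the following expressions.

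| Element | Field |
|---|---|
| $y_1$ | $4(q-1)+2z_1+q^-+\varepsilon$ |
| $y_2$ | $4(q-1)+2(z_1+z_2-1)+1-q^-+\varepsilon(2z_4^--1)$ |
| $y_3$ | $4(q-1)+2(z_2+z_3-1)+q^-+\varepsilon$ |
| $y_4$ | $4(q-1)+2(z_3+z_4-1)+\varepsilon(2z_4^--1)$ |
| $z_h$, $h\le3$ | $2(y_h+y_{h+1})-1$ |
| $z_4$ | $2y_4-1+200\varepsilon(y_2^++y_4^+)$ |
| $q$ | $100(y_1^+-y_2^++y_3^+)-50+4(y_1+y_2+y_3+y_4)$ |

In stage $1$ we use the constants $q^-=z_4^-=1$. In stage $r$ we use the constants $q=1$ and $y_h^+=0$. The weights in the table are symmetric.

**Lemma 4.** *Started with all tokens at $0$, the counter takes at least $2^r$ iterations to reach a fixed point. This remains true if all weights and biases, including the zero weights, have relative error $o(1)$ and additional absolute error $o(100^{-r}/r)$.*

**Proof.** Every expression in the table has size at least $\varepsilon$ in every state, so the errors change no sign. The tokens compute $z_h=y_h\vee y_{h+1}$ for $h\le3$, and $z_4=y_4$. Also, $q=1$ exactly if $y_1^+-y_2^++y_3^+\ge1$. When $q=0$, all gates of the stage become $0$.

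Say that stage $j$ is *launched* if $q=1$, $z_1=\dots=z_4=0$ and, for $j>1$, $q^-=0$. We claim that if $q$ stays at $1$, then $z_4$ first becomes $1$ after $T_j$ iterations, where $T_1=4$ and $T_j=2T_{j-1}+4$.

In stage $1$ the gates switch on one at a time. For $j>1$ the run is as follows.

1. In one iteration $y_1$ switches on, the gates of stage $j-1$ become $0$, and that stage is launched.
2. Stage $j$ waits $T_{j-1}$ iterations for $z_4^-$.
3. Then $y_2$ switches on and $q^-$ becomes $0$.
4. Next $y_3$ switches on, and stage $j-1$ is cleared and launched again.
5. After another $T_{j-1}$ iterations, one more switches on $y_4$ and $z_4$.

Stage $r$ is launched initially, and $T_r\ge2^r$. □

The noise is far too large for these weights to be written into the data. We therefore give the counter designed weights and biases $0$, and assemble the required values from the noise.

### 4.4 A controller

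Put the gates of stage $j$ in node $j$. The tokens of stage $j$ have 1-node $j$ and 0-node $j+1$. Each node then meets at most four counter gates and ten counter tokens. Add a *control* node and an *idle* node.

A *line* is an element that the controller can set.

- A *token line* has the control node as its 0-node and one of the nodes $1,\dots,r+1$ as its 1-node.
- A *gate line* belongs to one of the nodes $1,\dots,r+1$ and has its own token line, called its *driver*.

A line has a designed weight with at most one counter element. Enlarge $\Lambda$ by the total size of these weights, and then add further lines called *clamps*. Each counter gate gets two token lines, of weights $\pm10^3\Lambda$. Each counter token gets a gate line of weight $-10^3\Lambda$ in each of its two nodes.

We allow two kinds of *readings*.

- Clamp all counter gates to chosen values, with the token clamps off, and read the sign of the true field of a counter token.
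- Clamp the counter tokens that meet node $j$ to $0$, using the clamps in their *other* nodes. With all clamps of node $j$ off, read the sign of the true field of a counter gate in node $j$.

By the exact statements of Section 4.2, the clamps add nothing to the field being read, not even noise.

**Lemma 5.** *Consider a deterministic polynomial-time procedure that sets lines and takes readings, with the elements read in an order fixed in advance. Polynomially many additional elements, with polynomially bounded weights, execute it from the state in which all gates are $0$. Some token moves in every iteration of the execution. Afterwards the lines keep their final values, and the added elements contribute nothing to the fields of the counter.*

**Proof.** Unroll the procedure into a circuit. Assign each circuit element to a half-iteration, so that gates and tokens alternate, and add a chain of clock elements with one per half-iteration. Each of these *program elements* is a conjunction of literals of earlier elements of the other kind. The literals include the preceding clock element, except that the first clock token is the empty conjunction. Copying and NOR have this form, so any circuit can be written in this way.

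A line is changed by fresh program gates called *set* and *reset*. The program keeps the number of active set gates minus the number of active reset gates in $\{0,1\}$.

Each counter token has a *probe* gate in its 1-node, enabled by a token line. Each reading uses a fresh *reader* token, *latch* gate and *keeper* token. A reader has the control node as its 0-node, and the node of the gate that it reads as its 1-node. Program gates and latches belong to the control node. Program tokens and keepers move between the idle node and the control node.

In units of $\Lambda$, the fields are the following expressions plus the reverse terms required by symmetry.

| Element | Field |
|---|---|
| program element | $10^6(1-2\cdot\#\text{false literals})$ |
| token line | $10^5(2\sum\text{set}-2\sum\text{reset}-1)$ |
| gate line with driver $z$ | $10^4(2z-1)$ |
| probe of $z$, enabled by $z'$ | $10^2(2z-1)-10^3(1-z')$ |
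| reader of a gate $y$ | $10(2y-1)-10^2(1-\text{open}+\text{close})$ |
| latch of a reader $z$ | $2(2z-1)$ |
| keeper of a latch $y$ | $2(2y-1)$ |

Here *open* and *close* are fresh program gates. We check the reverse terms.

- A program element equal to $1$ has only true literals. It pushes its inputs toward the values that they already have.
- A keeper holds its latch at $1$, as intended.
- A program gate receives at most $2\cdot10^5$ from a line or a reader.
- A token line receives at most $2\cdot10^4$, a gate line $10^3$, a probe $20$ and a reader $4$.

The terms in the last two items leave a margin larger than the noise.

To take a reading, set the lines and wait a few iterations. The element being read then shows the sign of its true field. If it is a token, enable its probe and wait again. Open the reader of the probe or of the counter gate. If the value is $0$, neither probe nor reader switches on. If it is $1$, they reinforce it and the latch records it. Finally close the reader, disable the probe and wait. The program uses the keeper as an input only after this.

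At the end all probes are $0$, and all readers and enabling lines are back in the control node. The clock moves a token in every iteration of the execution. □

## 5. CONCLUSIONS

Replacing the centers of $k$-means by segmentations destroys its polynomial smoothed complexity, even from a random start. The reason is that the segmentation step can shift many boundaries together. The gain of such a shift is a subset sum of noise values, and earlier iterations can select the subset.

The results are asymptotic, and the polynomials involved have high degree. They concern running the algorithm to convergence. A rule that stops when the gain falls below an inverse-polynomial tolerance ends after polynomially many iterations, though possibly not at a fixed point. We leave open whether a random start can lead to $2^{n^{\Omega(1)}}$ iterations, and whether it can be slow with a constant number of clusters.

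## 6. REFERENCES

[1] O. Angel, S. Bubeck, Y. Peres, and F. Wei. Local max-cut in smoothed polynomial time. In *STOC*, 2017.

[2] D. Arthur, B. Manthey, and H. Röglin. Smoothed analysis of the k-means method. *Journal of the ACM*, 58(5), 2011.

[3] L. Becchetti et al. On the multidimensional random subset sum problem. Preprint, 2022.

[4] F. Brüning, A. Driemel, A. Ergür, and H. Röglin. On the number of iterations of the DBA algorithm. arXiv:2401.05841, 2024.

[5] M. Christ and M. Yannakakis. The smoothed complexity of policy iteration for Markov decision processes. In *STOC*, 2023.

[6] M. Etscheid and H. Röglin. Smoothed analysis of local search for the maximum-cut problem. *ACM Transactions on Algorithms*, 13(2), 2017.

[7] A. Gionis, H. Mannila, and E. Terzi. Clustered segmentations. In *Workshop on Mining Temporal and Sequential Data*, 2004.

[8] E. Goles and J. Olivos. The convergence of symmetric threshold automata. *Information and Control*, 51, 1981.

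[9] G. Hébrail, B. Hugueney, Y. Lechevallier, and F. Rossi. Exploratory analysis of functional data via clustering and optimal segmentation. arXiv:1004.0456, 2010.

[10] N. Karmarkar and R. M. Karp. The differencing method of set partitioning. Technical report, University of California, Berkeley, 1982.

[11] G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures and Algorithms*, 12, 1998.

[12] L. Michel and A. Scott. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. Preprint, 2023.

[13] P. Orponen. The computational power of discrete Hopfield nets with hidden units. *Neural Computation*, 8, 1996.

[14] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3), 2004.

[15] P. Turner, R. Meka, and P. Rigollet. Balancing Gaussian vectors in high dimension. In *COLT*, 2020.

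[16] A. Vattani. k-means requires exponentially many iterations even in the plane. *Discrete and Computational Geometry*, 45, 2011.

## Appendix

### Proof of Theorem 1

*The network.* Take the counter of Section 4.4 with $r=\lfloor\kappa'\log^2m\rfloor$ stages, for a small constant $\kappa'$. Its designed weights and biases are $0$. Add the following lines.

- Each counter gate is the head of a block with $m$ links. Every link is a gate line.
- Each node $j\le r$ has $m^2$ *trimming gates* and $m^5$ *trimming tokens*. These are lines with designed weight $0$ on the counter.
- Each counter token has an instrument made of gate lines in its 1-node. Their designed weights with it are twice the nominal values.
- Each counter gate has an instrument made of token lines. Their designed weights with it are $2\sqrt{2m+1}$ times the nominal values.

Add the controller for the procedure described below.

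*The random start.* Let $c=m$ and add $m^2$ *filler* dimensions, each with a private variable. A filler has coefficient $B'$ on its own variable, $-2\Lambda$ on those of the other fillers, and $-B'$ on all gates and identities.

With probability $1-o(1)$, the $r+3$ leaders start in different clusters and every cluster contains a filler. In the first segmentation step the fillers force all gates to $0$. A cluster with a leader switches on only that leader's identity. Any other cluster switches on exactly the private variables of its fillers.

In the first reassignment every token goes to one of its nodes. Fillers that share a cluster with a leader move to clusters without one, and all other fillers stay. No filler moves again, and no cluster becomes empty. From here on IterClustSegm runs the network, beginning with all gates at $0$.

*Measurements.* After division by $2$ or by $2\sqrt{2m+1}$, the true weights of an instrument have the law required in Lemma 2, up to the error in Lemma 3(c). A reading is then a comparison for the field that the element has with its instrument off.

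We use one instrument at a time. On the event $\mathcal G$ of Lemma 3, all fields measured below are $O(m^6\beta)$, and so less than $R$. The procedure can therefore measure the true fields of each counter element within $e^{-\kappa\log^2m}$, up to that element's scale. The scale is $1+o(1)$ and is the same in all measurements of the element.

The procedure has three phases. In each we apply Lemma 1(a) with $D\le10$, conditioning on the scales and dividing the coordinates by the nominal standard deviations. By Lemma 3(c), we may treat the scales as independent of the vectors being combined.

*Phase 1: weights.* Fix a counter gate. Its true weights with the counter tokens that meet its node form a vector
$$w(u)=w(0)+\sum_{l=1}^mu_l\xi_l,$$
where $u$ is the setting of its links and the $\xi_l$ consist of signed link coefficients. Each entry of $w(u)$ is the difference of two fields of one token. The procedure can thus measure $w(0)$ and all $\xi_l$.

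The entries of $w(0)$ have standard deviation $O(\sqrt m)$, so the required correction is a valid target with probability $1-O(1/m)$. Lemma 1(a) finds links that give the weights of Section 4.3, including the zero weights. The links are never changed again.

*Phase 2: biases of tokens.* Measure the field of each counter token with all counter gates at $0$. It is $O(m\beta)$, because the segmentations of its two nodes differ in $O(m)$ boundaries. Also measure the effect of each trimming gate on these fields.

In node $j$, use the $m^2$ trimming gates to correct the biases of the tokens of stage $j$, with target $0$ for the tokens of stage $j-1$. The targets are valid since $m\beta=o((m^2)^{3/4})$. The counter's weights do not change.

*Phase 3: biases of gates.* The answers in the first two phases depended only on the noise of the counter tokens. Condition on that noise and on the coins used so far. The links are now fixed, and Lemma 3(c) applies to the trimming tokens and to the instruments of the counter gates. We calibrate those instruments only now.

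Measure the field of each counter gate with the counter tokens at $0$. Its node contains $O(m^2)$ dimensions, each contributing $O(m\beta)$. The field is therefore $o((m^5)^{3/4})$. Measure the effects of the trimming tokens, and use them to correct the four biases in each node. They change neither the counter's weights nor the biases of its tokens.

*The slow run.* We have applied Lemmas 1, 2 and 3(c) only $O(r)$ times, so all applications succeed with probability $1-o(1)$. The coins of the procedure enter the data only as biases of program elements, and do not affect the fields being measured. By averaging we fix them, keeping success probability $1-o(1)$ over the noise.

The true weights and biases of the counter now have relative error $o(1)$ and absolute error $e^{-\Omega(\log^2m)}$. The constant in the exponent does not depend on $\kappa'$. For small $\kappa'$ the errors therefore satisfy Lemma 4.

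Finally, the procedure switches off the instruments and the token clamps, and clamps all counter gates to $0$. This sends the counter tokens to $0$. It then releases all clamps at once and ends.

A token moves in every iteration up to this point, and by Lemma 4 for at least $2^r$ further iterations. Every move strictly decreases the error, so IterClustSegm does not stop. Since $n$ is polynomial in $m$, we have $2^r=n^{\Omega(\log n)}$. □

### Proof of Theorem 2

Use two nodes, $0$ and $1$. Node $1$ owns all gates and is the 1-node of every token. Take the counter with $r=\lfloor m^{1/100}/10\rfloor$ stages and designed weights and biases $0$. Give each counter gate $m$ links.

Pair each link with a token of its own, and add $m^4$ further gate–token pairs. In every pair $(y,z)$ the designed fields are $2\Lambda(2z-1)$ and $2\Lambda(2y-1)$. A pair keeps forever the value given to its token by the initial clustering.

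We first choose the links. For each counter gate, its true weights with the fewer than $5r$ counter tokens have the form $w(0)+\sum_lu_l\xi_l$, as in Phase 1. With probability $1-o(1)$, every $w(0)$ has norm at most $m^{2/3}$. Lemma 1(b) and a union bound over the $4r$ gates give links for which all weights are correct within $O(2^{-10r})$.

This choice depends only on the noise of the counter tokens in the blocks of the counter gates. Condition on that noise. Switching on one of the $m^4$ further pairs adds a vector to the fewer than $9r$ biases of the counter. Its gate changes the biases of the tokens, and its token changes those of the gates. By Lemma 3, these effects are exactly additive, and within total variation $1/m$ they are independent centered Gaussians.

The required correction has norm $O(r^{3/2}m^2\beta)=o(m^3)$. Lemma 1(b), applied after normalizing the coordinates, makes all biases correct within $O(\sqrt m\,2^{-10r})$.

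Start with the leaders in their nodes, the paired tokens at the chosen values, and the counter tokens at $0$. The errors are $o(100^{-r}/r)$, so Lemma 4 gives at least $2^r=2^{n^{\Omega(1)}}$ iterations. □

### Proof of Proposition 3

A dimension that moves from $\sigma$ to $\sigma'\ne\sigma$ gains $s_i^{\mathsf T}(\Pi_{\sigma'}-\Pi_\sigma)s_i$. This matrix has an entry, and hence an eigenvalue, of size at least $n^{-2}$. Condition on the noise orthogonal to the corresponding eigenvector. The gain is then a quadratic polynomial in one standard Gaussian variable, with leading coefficient of size at least $\rho^2/n^2$. It lies in $[-\delta,\delta]$ with probability $O(n\sqrt\delta/\rho)$.

There are at most $dn^{2k}$ triples $(i,\sigma,\sigma')$. With probability $1-O(1/n)$, every possible move therefore gains at least $\rho^2/(d^2n^{4k+4})$. By Markov's inequality, the initial error is at most $dn^2$ with probability $1-O(1/n)$. All iterations except the last two move a dimension, and the bound follows. □
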